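# Can Weak-to-Strong Generalization Help Every Group?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Dong and Lei showed that weak-to-strong (W2S) generalization under spurious correlations depends on the group proportions of the unlabeled data, and gave a formula for choosing them when there are two groups. We ask how far this choice can be pushed with $k$ groups. For any teacher and any well-specified linear student with nondegenerate features, we prove that some mixture improves *every* group by at least that group's teacher–student misfit. Our main results show that this guarantee is computationally out of reach. In the Gaussian model of Liu et al. with $k$ groups, the group gains can encode an arbitrary two-player game. Consequently, finding a mixture that harms no group is PPAD-complete, the best gain for one minority group is NP-hard to approximate within $2^k$, and upweighting the harmed groups can fail forever with four groups. With group-dependent covariances, it is PPAD-hard even to keep every group's risk within a fixed factor $1+\varepsilon_0$ of the teacher's. A concave program attains the factor $4$, which is optimal for general teachers given only pseudolabels, group labels and the teacher's group risks.

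## 1 Introduction

A strong pre-trained model that is fine-tuned on a weaker model's predictions often ends up more accurate than its supervisor (Burns et al., 2024). For least squares, this has a geometric explanation. The student projects the teacher onto a class that contains the truth, so its risk drops by the teacher–student *misfit* (Charikar et al., 2024). That guarantee is an average over the student's training distribution, and an individual group can still lose.

Liu, Dong and Lei (2026), henceforth LDL, study this problem with a majority and a minority group. They single out the minority fraction $\eta_u$ of the unlabeled data as the quantity that a practitioner controls. They show that a poor choice can destroy the W2S gain, support matching $\eta_u$ to the teacher's fraction $\eta_\ell$, and give a closed form for the best $\eta_u$. Applications usually involve many groups, such as hospitals, dialects or camera types, and the test proportions are unknown. It is therefore natural to ask *whether some unlabeled mixture helps all groups at once*, and *whether it can be found*.

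**Our contributions.** The answers are yes and, unless every PPAD problem is solvable in polynomial time, no.

- **A mixture that helps every group (Section 2).** There is always a mixture under which the misfit inequality holds for each group separately (Theorem 1).
- **Limits of choosing the mixture (Section 3).** In the LDL model, with only the number of groups changed, harmless mixtures encode Nash equilibria (Theorem 2). This rules out an efficient $k$-group version of either LDL prescription (Corollary 1). With group-dependent covariances, hardness persists at a constant relative tolerance (Theorem 3).
- **What remains achievable (Section 4).** A concave program keeps every group within a factor $4$ of the teacher. For general teachers, no method with the same information guarantees a smaller constant (Theorem 4).

### 1.1 Related Works

**W2S generalization.** The misfit inequality is due to Charikar et al. (2024), and Mulgund and Pabbaraju (2025) extend it to Bregman losses. Both concern a single distribution. Dong et al. (2025) explain W2S by variance reduction, and LDL add group structure to their model. More recent work studies scaling laws (Wu et al., 2026) and the choice among several supervisors (Li and Cai, 2026). To our knowledge, neither a simultaneous guarantee for all groups nor a computational lower bound for choosing the unlabeled mixture was known.

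**Group robustness and data mixtures.** Group DRO (Sagawa et al., 2020) and DoReMi (Xie et al., 2023) multiplicatively upweight groups with large loss or excess loss. Similar rules are used in distillation (Chen et al., 2026). Thudi and Maddison (2024) obtain robust mixtures by concave maximization. The method in Section 4 applies this known duality to the misfit. Our lower bounds concern what changes when a model is trained on pseudolabels and judged on true labels.

**Fixed points and games.** Mansour et al. (2008) and Hoffman et al. (2018) use Brouwer's theorem to combine several source predictors into one that is good on every mixture. We have a single teacher, and the weights enter through the student's training objective. Our existence proof is the classical argument for market equilibria (Gale, 1955), with the normal equations in the role of Walras's law. Theorem 2 is in the spirit of the encoding of games by economies in Codenotti et al. (2006). The symmetrization of games and the instability of rock–paper–scissors are classical (see Hofbauer and Sigmund, 1998). Our constructions realize these objects in W2S regression.

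## 2 A Theory of W2S with Many Groups

**Notations.** Let $\mathcal P$ be the probability simplex over $k$ groups, with vertices $e_g$. Group $g$ has input distribution $\mathcal D_g$, expectation $\mathbb E_g$, and $L^2$ inner product $\langle\cdot,\cdot\rangle_g$. For $\eta\in\mathcal P$, put $\mathbb E_\eta=\sum_g\eta_g\mathbb E_g$. A plain $\mathbb E$ averages over the teacher's randomness. We write $[a;b]$ for a vertical stack and $\|a\|_Q^2=a^\top Qa$.

### 2.1 Problem Setup: Choosing the Unlabeled Mixture

**Assumption 1.** The student class $\mathcal F_S$ is a finite-dimensional linear space that contains the target $f_*$, and each $\|\cdot\|_g$ is a norm on it. The teacher $f_T$ is any fixed or random function with $\mathbb E\|f_T\|_g^2<\infty$ for all $g$.

**W2S fine-tuning.** We give the student unlimited pseudolabels. Trained on the mixture $\eta$, it returns
$$f_\eta=\operatorname*{argmin}_{f\in\mathcal F_S}\ \sum_g\eta_g\|f-f_T\|_g^2 .$$
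On group $g$, the two excess risks and the misfit are
$$R_g^T=\mathbb E\|f_T-f_*\|_g^2,\qquad R_g^S(\eta)=\mathbb E\|f_\eta-f_*\|_g^2,\qquad M_g(\eta)=\mathbb E\|f_T-f_\eta\|_g^2 .$$
The W2S gain is $\Delta_g(\eta)=R_g^T-R_g^S(\eta)$.

**Definition 1 (Harmless mixtures).** A mixture $\eta$ is *$\alpha$-harmless* if $R_g^S(\eta)\le\alpha R_g^T$ for every $g$. It is *harmless* if this holds with $\alpha=1$, that is, if the gain is nonnegative under every test mixture.

Our computational lower bounds use the following special case.

**Definition 2 (The LDL model with $k$ groups).** A core feature $z\sim\mathcal N(0,I_{d_z})$ determines $f_*=z^\top\beta_*$. Independently of $z$, the group feature is $\xi\mid g\sim\mathcal N(\mu_g,\Gamma_g)$. For matrices $\mathbf T,\mathbf S$ with orthonormal columns, set
$$t=\mathbf T^\top\xi,\qquad s=\mathbf S^\top\xi,\qquad w=[1;t]\in\mathbb R^{p_T},\qquad \psi=[1;s]\in\mathbb R^{p_S},$$
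where $p_S\le p_T$ and $\mathbf S^\top\Gamma_g\mathbf S\succ0$. The student is linear in $z\otimes\psi$. The teacher is the least-squares fit over $z\otimes w$ to $n>p_Td_z$ samples from a mixture $\eta_\ell$, with independent $\mathcal N(0,\sigma_y^2)$ label noise and $\sigma_y>0$. The model is *isotropic* if every $\Gamma_g=I$.

The isotropic model with $k=2$ and $\mu_0=0$ is that of LDL, with $\sigma_\xi=1$.

Write the teacher's error as $f_T-f_*=z^\top Bw$. All risks depend on the teacher only through $Q=\mathbb E[B^\top B]$ (Lemma 1). As $n\to\infty$, the usual Gaussian limit of least squares has
$$Q=(\mathbb E_{\eta_\ell}ww^\top)^{-1}$$
in units of $\sigma_y^2d_z/n$. We call this the *large-sample teacher*.

An *instance* consists of rational $\mu_g,\Gamma_g,\mathbf T,\mathbf S$ and $Q\succ0$. Given an instance, every $\Delta_g(\eta)$ can be evaluated exactly in polynomial time. Our hardness results therefore involve no statistical uncertainty.

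**Remark 1 (Second moments).** With two groups and minority fraction $\eta$, the matrix $\mathbb E_\eta tt^\top$ contains the term $\eta\mu_T\mu_T^\top$, where $\mu_T=\mathbf T^\top\mu_1$. The appendix of LDL uses $\eta^2$ here, which omits the between-group covariance. We work with the mixture as defined, and none of our proofs uses their risk formulas.

### 2.2 Some Mixture Helps Every Group

**Theorem 1 (Groupwise misfit inequality).** *Under Assumption 1, there is $\eta^\star\in\mathcal P$ such that*
$$\Delta_g(\eta^\star)\ \ge\ M_g(\eta^\star)\ \ge\ 0\qquad\text{for every group }g .$$
*The first inequality is an equality whenever $\eta_g^\star>0$.*

The case $k=1$ is the linear case of the theorem of Charikar et al. For larger $k$, the differences $\Delta_g(\eta)-M_g(\eta)$ can have either sign, but their $\eta$-weighted sum always vanishes. A fixed-point argument then makes all of them nonnegative (Appendix B).

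**Remark 2 (Spurious correlations need not reduce the gain).** Take the isotropic model with a large-sample teacher trained on a centered majority group, so that $Q=I$. Let $\Xi=\mathbf T^\top\mathbf S$. In each group $\operatorname{Cov}(t\mid s)=I-\Xi\Xi^\top$, so $M_g\ge p_T-1-\|\Xi\|_F^2$. This is exactly the gain when all group means vanish. At $\eta^\star$, every group thus gains at least as much as it would without spurious correlations.

## 3 Limits of Choosing the Mixture

### 3.1 W2S Gains Encode Two-Player Games

Index the groups by $0,\dots,m$, with $0$ the majority. A mixed strategy $\eta$ is a symmetric Nash equilibrium of a payoff matrix $U$ if $\eta^\top U\eta-(U\eta)_g\ge0$ for all $g$. These differences can be realized as W2S gains.

**Theorem 2 (Game embedding).** *Let $m\ge2$ and $\varepsilon\in(0,1]$, and let $U\in[-1,1]^{(m+1)\times(m+1)}$ vanish on its diagonal and on row $0$. There is an isotropic model with*
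$$p_T=p_S=m+1,\qquad \mu_0=0,\qquad \|\mu_g\|\le1,\qquad \eta_\ell=e_0,$$
*whose gains satisfy, for some $\chi>0$,*
$$\left|\frac{\Delta_g(\eta)}{\chi}-\big(\eta^\top U\eta-(U\eta)_g\big)\right|\le\varepsilon\qquad\text{for all }\eta\in\mathcal P\text{ and all }g. \tag{1}$$
*This holds for the large-sample teacher, and for every $d_z$ and $n$ at which the teacher's expected risk is finite. Only $\chi$ depends on this choice. For rational $U$ and $\varepsilon$, the large-sample instance and its $\chi$ are rational and computable in polynomial time.*

The construction rotates the teacher's group features slightly away from the student's, and stores the payoffs in the part of the group means that the student cannot see. The student's intercept then contributes $-(U\eta)_g$, and its slope contributes $\eta^\top U\eta$. The restrictions on $U$ leave room for every bimatrix game.

**Corollary 1 (No efficient rule for the mixture).** *In the isotropic model:*

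*(a) Given an instance and a rational $\tau>0$, finding $\eta$ with $\Delta_g(\eta)\ge-\tau$ for all $g$ is PPAD-complete.*

*(b) Finding $\eta$ with $\Delta_1(\eta)\ge2^{-k}\max_{\eta'}\Delta_1(\eta')$ is NP-hard.*

*(c) There are a four-group instance and constants $h_0,b_0>0$ with the following property. Start at $(0.4,0.3,0.2,0.1)$ and iterate*
$$\eta_g^{+}\ \propto\ \eta_g\exp\big(-h\,\Delta_g(\eta)\big)$$
*with any sequence of step sizes $h\in(0,h_0]$. Then every iterate has $\min_g\Delta_g\le-b_0$.*

**Remark 3 (Which two-group prescriptions extend?).**

(a) *A formula for the best mixture does not extend.* Unless P = NP, no efficiently computable formula recovers even a $2^{-k}$ fraction of the best minority gain.

(b) *Matching needs an extra hypothesis.* If $U_{g0}=1$ for all $g\ge1$ and $\varepsilon<1$, then $\eta=\eta_\ell$ harms every minority group. The matching argument of LDL uses $\|\Xi\mathbf S^\top\mu_g\|\le\|\mathbf T^\top\mu_g\|$, which fails here.

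(c) *Validation feedback does not suffice.* The update in Corollary 1(c) is given the exact true gain of every group.

(d) *Some teacher–student similarity is necessary for hardness.* If $\Xi=0$, train only on the group $j$ with the smallest teacher risk. By Lemma 1, every group then has student risk $\|\mathbb E_jw\|_Q^2\le R_j^T$.

### 3.2 Hardness at a Constant Relative Tolerance

In Theorem 2, the gains are a fraction of the teacher's risk that shrinks with $k$. This leaves open whether a $(1+\varepsilon)$-harmless mixture can be found efficiently for each fixed $\varepsilon$. Once the covariances may differ between groups, that is hard too.

**Theorem 3 (No approximation scheme).** *There is an absolute constant $\varepsilon_0>0$ such that finding a $(1+\varepsilon_0)$-harmless mixture is PPAD-hard. This holds even for instances in which all groups are centered, $p_S=p_T$, the large-sample teacher is trained on balanced data, and a $(1-\varepsilon_0)$-harmless mixture exists.*

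On these instances, every group could improve by a fixed percentage, yet it is intractable to avoid making some group worse by the same percentage. The proof (Appendix C.3) represents each node of a circuit by two groups. The main obstacle is that a mixture may give some nodes almost no weight. We add features under which any large imbalance harms some group.

## 4 A Tractable Method and Its Optimality

The misfit is better behaved than the gain, because it is the loss that the student minimizes. Consider
$$J(\eta)=\sum_g\eta_g\big(M_g(\eta)-R_g^T\big).$$
For a fixed teacher, evaluating $J$ requires only pseudolabeled data from each group and the $k$ numbers $R_g^T$.

**Theorem 4 (Factor four).**

*(a) Under Assumption 1, $J$ is concave and each of its maximizers is $4$-harmless. For an instance, a $(4+\varepsilon)$-harmless mixture is computable in time polynomial in the input size and $\log(1/\varepsilon)$.*

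*(b) Let $k\ge3$ and $\alpha<(2-2/k)^2$. Consider any procedure, possibly randomized, that maps $\mathcal F_S$, $f_T$ and $(\mathcal D_g,R_g^T)_g$ to an element of $\mathcal F_S$. On some problem satisfying Assumption 1, its expected excess risk on some group $g$ exceeds $\alpha R_g^T$.*

Part (a) combines group DRO duality with the triangle inequality. Part (b) adapts the classical hyperplane example for projections in the maximum norm (Bohnenblust, 1938). It concerns general teachers, outside the Gaussian model.

## 5 Conclusions, Discussions, and Future Directions

The choice of unlabeled proportions is powerful enough to help all groups at once, but a good choice is in general an equilibrium and is as hard to find as one.

| Guarantee for every group | Status |
|---|---|
| Gain at least the misfit | Some mixture always achieves it |
| Risk at most $(1+\varepsilon_0)R_g^T$ | PPAD-hard, even with the whole model known |
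| Risk at most $(4+\varepsilon)R_g^T$ | Polynomial time |

The computational bounds are worst-case statements about choosing the mixture for a least-squares student with unlimited pseudolabels. They do not cover changes to the student's loss or features. In the hard instances the two representations are close, and $\varepsilon_0$ is very small. Two questions remain open: where the computational threshold lies between $1+\varepsilon_0$ and $4$, and whether Theorem 3 holds in the isotropic model.

# Appendices

## A External Results

Besides Brouwer's theorem and the ellipsoid method, we use four results.

**(F1)** (Chen, Deng and Teng, 2009, Theorem 1.2.) Finding a $1/r$-approximate Nash equilibrium of an $r\times r$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard.

**(F2)** (Etessami and Yannakakis, 2010, Section 2.) Consider self-maps $F$ of a simplex that can be evaluated at rational points in polynomial time, with Lipschitz constant at most $2^{\mathrm{poly}}$ in the input size. Given a rational $\zeta>0$, finding $\eta$ with $\|F(\eta)-\eta\|\le\zeta$ is in PPAD.

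**(F3)** (Motzkin and Straus, 1965.) If a graph has adjacency matrix $A$ and clique number $\omega$, the maximum of $x^\top Ax$ over the simplex is $1-1/\omega$.

**(F4)** (Deligkas et al., 2022, Corollary 2.3.) A Pure-Circuit instance has nodes and gates. Each gate involves distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node subject to two rules.

- A NOT gate (one input) or NOR gate (two inputs) outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.

Finding a solution is PPAD-complete. This holds even if each node is an input of exactly one gate and has degree at most $3$ in the graph joining inputs to outputs.

## B Proofs for Section 2

**Proof of Theorem 1.** Define
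$$Z_g(\eta)=\mathbb E\langle f_T-f_\eta,\ f_\eta-f_*\rangle_g .$$
Expanding the square in $R_g^T$ gives $\Delta_g=M_g+2Z_g$. Since $f_\eta-f_*\in\mathcal F_S$, the normal equations give
$$\langle\eta,Z(\eta)\rangle=0\qquad\text{for all }\eta\in\mathcal P. \tag{2}$$

If $\phi$ is a basis of $\mathcal F_S$, then
$$f_\eta=\phi^\top(\mathbb E_\eta\phi\phi^\top)^{-1}\sum_g\eta_g\mathbb E_g[\phi f_T].$$
The inverse exists on all of $\mathcal P$, and the random vectors $\mathbb E_g[\phi f_T]$ are square integrable. Hence $Z$ and $M$ are rational functions of $\eta$ with no poles on $\mathcal P$.

Let $\Pi$ be the Euclidean projection onto $\mathcal P$, and set $F(\eta)=\Pi(\eta-Z(\eta))$. Brouwer's theorem gives a fixed point $\eta^\star$. The optimality condition of the projection reads $\langle Z(\eta^\star),e_g-\eta^\star\rangle\ge0$ for every $g$. By (2), this is $Z_g(\eta^\star)\ge0$. Applying (2) again forces $Z_g(\eta^\star)=0$ on the support of $\eta^\star$. ∎

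**Lemma 1 (Reduction to the group features).** *In Definition 2, let*
$$\hat w=[1;\hat t\,]=\mathbb E_\eta[w\psi^\top]\,(\mathbb E_\eta\psi\psi^\top)^{-1}\psi$$
*be the linear regression of $w$ on $\psi$ under $\eta$. Then*
$$R_g^T=\mathbb E_g\|w\|_Q^2,\qquad R_g^S(\eta)=\mathbb E_g\|\hat w\|_Q^2,\qquad M_g(\eta)=\mathbb E_g\|w-\hat w\|_Q^2 .$$

*Proof.* The function $f_*+z^\top B\hat w$ lies in $\mathcal F_S$. Its residual against $f_T$ satisfies
$$\mathbb E_\eta\big[z\,z^\top B(w-\hat w)\psi^\top\big]=B\,\mathbb E_\eta\big[(w-\hat w)\psi^\top\big]=0 ,$$
so the function equals $f_\eta$. Averaging the three squared differences over $z$ and $B$ gives the formulas. ∎

For an instance, the least eigenvalue of $\mathbb E_\eta\psi\psi^\top$ is at least its minimum over the groups, which is $2^{-\mathrm{poly}}$. Thus $Z$ and $M$ are computable exactly in polynomial time, and their norms and Lipschitz constants on $\mathcal P$ are at most $2^{\mathrm{poly}}$.

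## C Proofs for Section 3

### C.1 The Game Embedding

**Proof of Theorem 2.**

**Construction.** Let $a_0=0$, and let $a_1,\dots,a_m$ be the standard basis of $\mathbb R^m$. Define $c_0,\dots,c_m\in\mathbb R^m$ by
$$(c_j)_i=\frac{U_{ij}-U_{i0}}{2m}.$$
Then $c_0=0$ and $\|c_j\|^2\le1/m$. Put $\rho=\varepsilon/(8m)$, and choose an acute angle $\vartheta$ with $\tan(\vartheta/2)=\varepsilon\rho/(12m^2)$. Then $\tan\vartheta\le\varepsilon\rho/(4m^2)$, and $\sin\vartheta,\cos\vartheta$ are rational when $\varepsilon$ is.

Let $\xi=[s;u]\in\mathbb R^{2m}$ have mean $\mu_g=[\rho a_g;c_g]$ and identity covariance. Take $\mathbf S=[I;0]$ and $\mathbf T=[\cos\vartheta\,I;\sin\vartheta\,I]$. Thus $\|\mu_g\|\le1$ and
$$t=s\cos\vartheta+u\sin\vartheta .$$

**The teacher.** In the labeled sample, $t\sim\mathcal N(0,I)$ is independent of $z$ and of the label. Replacing every $t$ by $Ot$, with $O$ orthogonal, preserves the law of the sample and replaces $B$ by $B\operatorname{diag}(1,O^\top)$. Hence $Q=\operatorname{diag}(q_0,q_1I)$, and $q_1>0$ because the labels are noisy. The large-sample teacher has $Q=I$.

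Let $\hat u$ be the regression of $u$ on $[1;s]$. Then $\hat t=s\cos\vartheta+\hat u\sin\vartheta$, and Lemma 1 gives
$$\frac{\Delta_g}{q_1}=2\sin\vartheta\cos\vartheta\ \mathbb E_g\langle s,u-\hat u\rangle+\sin^2\vartheta\,\big(\mathbb E_g\|u\|^2-\mathbb E_g\|\hat u\|^2\big). \tag{3}$$

**The student.** Let $\bar a=\sum_g\eta_ga_g$ and $\bar c=\sum_g\eta_gc_g$, and set
$$K=\sum_g\eta_g(c_g-\bar c)a_g^\top,\qquad D=\sum_g\eta_ga_ga_g^\top-\bar a\bar a^\top .$$
Under $\eta$, we have $\operatorname{Cov}(u,s)=\rho K$ and $\operatorname{Cov}(s)=I+\rho^2D$. Therefore
$$\hat u=\bar c+W(s-\rho\bar a),\qquad W=\rho K(I+\rho^2D)^{-1}.$$
The nuclear norm of $K$ is at most $2$, and $0\preceq D\preceq I$. So
$$\|W\|_*\le2\rho,\qquad \|W-\rho K\|_*\le2\rho^3. \tag{4}$$

**The first term of (3).** Within a group, $s$ and $u$ are independent with identity covariance. Hence
$$\mathbb E_g\langle s,u-\hat u\rangle=\rho\langle a_g,c_g-\bar c\rangle-\operatorname{tr}W-\rho^2a_g^\top W(a_g-\bar a).$$
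Since the diagonal and row $0$ of $U$ vanish,
$$\langle a_g,c_g-\bar c\rangle=-\frac{(U\eta)_g}{2m}\quad\text{for every }g,\qquad \operatorname{tr}K=-\frac{\eta^\top U\eta}{2m}.$$
With (4), this yields
$$\left|\mathbb E_g\langle s,u-\hat u\rangle-\frac{\rho}{2m}\big(\eta^\top U\eta-(U\eta)_g\big)\right|\le6\rho^3 .$$

**The second term of (3).** We have $\mathbb E_g\|u\|^2\le m+1$ and $\mathbb E_g\|\hat u\|^2\le(1+4\rho^2)^2+4\rho^2\le2$. Their difference is at most $2m$ in absolute value.

Set $\chi=q_1\rho\sin\vartheta\cos\vartheta/m$. The left side of (1) is then at most
$$12m\rho^2+\frac{2m^2\tan\vartheta}{\rho}\le\varepsilon .\qquad∎$$

### C.2 Consequences of the Embedding

**Proof of Corollary 1(a).**

**Membership.** Apply (F2) to the map $F$ of Appendix B. Suppose $\eta'=F(\eta)$ and $\|\eta'-\eta\|\le\zeta$. The optimality condition of the projection gives $\langle Z(\eta),e_g-\eta'\rangle\ge-2\zeta$. With (2), this gives $Z_g(\eta)\ge-(2+\|Z(\eta)\|)\zeta$. Since $\Delta_g\ge2Z_g$, it suffices to take $\zeta=\tau2^{-\mathrm{poly}}$.

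**Hardness.** Take a game as in (F1). Rescale its payoffs by $a\mapsto(1+a)/2$ to obtain $A_1,A_2\in[1/2,1]^{r\times r}$. With $m=2r$, let
$$U=\begin{pmatrix}0&0&0\\ \mathbf 1&0&A_1\\ \mathbf 1&A_2^\top&0\end{pmatrix}.$$
Put $\varepsilon=1/(100r)$. Apply Theorem 2 with accuracy $\varepsilon/2$, and set $\tau=\chi\varepsilon/2$.

Let $\eta=[\eta_0;x;y]$ be a solution, and let $v=\max_g(U\eta)_g$. By (1),
$$\sum_g\eta_g\big(v-(U\eta)_g\big)=v-\eta^\top U\eta\le\varepsilon, \tag{5}$$
and every summand is nonnegative.

Let $X$ and $Y$ be the total masses of $x$ and $y$. The payoffs in the $x$-block lie in $[\eta_0+Y/2,\ \eta_0+Y]$, and those in the $y$-block lie in $[\eta_0+X/2,\ \eta_0+X]$. Hence $v\ge1/4$. Strategy $0$ has payoff $0$, so (5) gives $\eta_0\le4\varepsilon$.

Suppose $X\ge Y$; the other case is symmetric. Then $X\ge0.48$, and (5) gives $X(X/2-Y)\le\varepsilon$. Thus $Y\ge1/5$.

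Finally, (5) implies
$$\sum_ix_i\Big(\max_j(A_1y)_j-(A_1y)_i\Big)\le\varepsilon ,$$
and likewise for the other player. So $(x/X,y/Y)$ is an $\varepsilon/(XY)\le25\varepsilon$-approximate equilibrium of $(A_1,A_2)$. In the original game, its error is at most $50\varepsilon\le1/r$. ∎

**Proof of Corollary 1(b).** We reduce from deciding whether a graph has a clique of size $r\ge2$. Number its vertices $2,\dots,m$, let $A$ be its adjacency matrix, and put $b=1-1/(r-1)$. For $i,j\ge2$, set $U_{ij}=A_{ij}$ and $U_{1j}=U_{j0}=b$. All other entries are zero.

Let $x=(\eta_2,\dots,\eta_m)$ have total mass $X$. Then
$$\eta^\top U\eta-(U\eta)_1=x^\top Ax+bX(\eta_0+\eta_1)-bX=x^\top Ax-bX^2 .$$
By (F3), the maximum of this expression is at least $r^{-2}$ if an $r$-clique exists, and is $0$ otherwise.

Apply Theorem 2 with $\varepsilon=2^{-k-1}r^{-2}$. Without an $r$-clique, every mixture has $\Delta_1\le\chi\varepsilon$. With one, a $2^{-k}$-approximate maximizer has $\Delta_1\ge2^{-k}\chi(r^{-2}-\varepsilon)>\chi\varepsilon$. Evaluating $\Delta_1$ distinguishes the two cases. ∎

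**Proof of Corollary 1(c).** Let $m=3$ and $U_{g0}=1$ for $g\ge1$. Define the minority block $A$ of $U$ by $(Ax)_g=\frac12x_{g-1}-x_{g+1}$, with cyclic indices in $\{1,2,3\}$. Apply Theorem 2 with a small $\varepsilon\le1/4$, and take $h_0=1/\chi$.

Write $\eta=[1-r;\,rx]$, where $x$ is a probability vector, and put $\lambda=h\chi\le1$. Up to normalization, a step multiplies $\eta_g$ by $\exp(\lambda((U\eta)_g+\varepsilon_g))$ with $|\varepsilon_g|\le\varepsilon$.

**The minority mass stays bounded below.** For $g\ge1$, we have $(U\eta)_g=1-r+r(Ax)_g\ge1-2r$. A step therefore multiplies $r/(1-r)$ by at least $e^{\lambda(1-2r-2\varepsilon)}$. This factor is at least $1$ when $r\le1/4$, and always at least $e^{-3/2}$. Hence $r\ge1/20$ throughout.

**The iterates avoid the center.** Let $x^\circ=(\frac13,\frac13,\frac13)$ and $V(x)=\frac13\sum_g\log x_g$. Direct calculation gives
$$x^{\circ\top}Ax=-\tfrac16,\qquad x^\top Ax=-\tfrac16+\tfrac14\|x-x^\circ\|^2 .$$
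Jensen's inequality, applied to the normalizing constant, then gives
$$V(x^+)-V(x)\le\lambda\Big(2\varepsilon-\frac r4\|x-x^\circ\|^2\Big).$$
The compact subset $\mathcal K=\{x_1x_2x_3\le1/36\}$ of the simplex contains the initial $x$ and excludes $x^\circ$. For small $\varepsilon$, the right side is negative on $\mathcal K$, so the iterates remain in $\mathcal K$.

**Some group is harmed.** The only symmetric equilibrium of $A$ is $x^\circ$. Indeed, an equilibrium of full support has $Ax\propto\mathbf 1$, and $A$ is invertible. If instead $x_3=0$, strategy $2$ is strictly better than strategy $1$, which forces $x=(0,1,0)$. But then strategy $3$ is strictly better than strategy $2$. The other boundary cases are cyclic shifts.

Hence $\max_g(Ax)_g-x^\top Ax\ge b$ on $\mathcal K$ for an absolute constant $b>0$. Keeping only the minority terms of the sum in (5) gives
$$\max_g(U\eta)_g-\eta^\top U\eta\ge r^2b\ge b/400 .$$
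For $\varepsilon\le b/800$, (1) proves the claim with $b_0=\chi b/800$. ∎

### C.3 Hardness at a Constant Relative Tolerance

**Proof of Theorem 3.** Take a circuit as in (F4). Form an undirected graph $H$ on its nodes by joining inputs to outputs, joining the two inputs of each NOR gate, and adding a balanced binary spanning tree. Then $H$ is connected, has degree at most $7$, and has logarithmic diameter $d_H$.

Each node $v$ gets two groups, $v^0$ and $v^1$. Write $\Lambda_v=\eta_{v^0}+\eta_{v^1}$. Let $\beta>0$ be a sufficiently small rational absolute constant, and put
$$\delta=\beta^2,\qquad \kappa=\delta\,200^{-d_H-1}/k .$$
All constants implicit in $O(\cdot)$ below are independent of $\beta$, $\eta$ and the circuit.

Give each node a sign and a threshold $(\sigma_v,\tau_v)$. The output of a NOT or NOR gate gets $(-1,0.002)$. The two outputs of a PURIFY gate get $(1,1/3)$ and $(1,2/3)$.

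**Construction.** We define centered Gaussian vectors $s^\circ$ and $u$ in each group, and set
$$s=s^\circ+\sqrt\kappa\,\zeta,\qquad t=s+\delta u,\qquad \xi=[t;s],$$
where $\zeta$ is an independent standard Gaussian vector. The matrices $\mathbf T,\mathbf S$ select the two halves of $\xi$. The coordinates are divided into blocks, each with its own independent standard Gaussians $\omega,\omega'$.

There is a one-dimensional *balance block* for each ordered pair $(a,v)$ of neighbors in $H$, and a two-dimensional *gate block* for each node $v$.

| Block | Group | $s^\circ$ | $u$ |
|---|---|---|---|
| balance $(a,v)$ | $a^0,a^1$ | $\omega/10$ | $\beta\omega/10$ |
| balance $(a,v)$ | $v^0,v^1$ | $\omega$ | $0$ |
| gate $v$ | $v^1$ | $(\omega,\omega)$ | $(\omega',0)$ |
| gate $v$ | $v^0$ | $(\omega,-\omega)$ | $(\omega',0)$ |
| gate $v$ | $a^i$, for each input $a$ of $v$ | $(0,\omega)$ | $(\sigma_v(i-\tau_v)\omega,\ 0)$ |

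In all other groups, $s^\circ$ and $u$ vanish on the block. There are $O(k)$ blocks. Each involves $O(1)$ groups, and each group is involved in $O(1)$ blocks. All covariances are rational and computable in polynomial time.

**The teacher.** With uniform $\eta_\ell$, we have $Q=\operatorname{diag}(1,kP)$, where $P=(\sum_g\mathbb E_gtt^\top)^{-1}$ is block diagonal. The matrix
$$P^\circ=\Big(\sum_g\mathbb E_gs^\circ s^{\circ\top}\Big)^{-1}$$
is diagonal, with entries in $[1/6,1/2]$. Its entry is $1/2.02$ on a balance block and $1/2$ on the first coordinate of a gate block. Since $k\kappa\le\delta$, we have $\|P-P^\circ\|=O(\delta)$. In particular, $R_g^T=O(k)$.

**The student.** We have $\hat t=s+\delta\hat u$, where $\hat u$ is the regression of $u$ on $s$. This regression separates over blocks. On the balance block $(a,v)$,
$$\hat u=\beta\pi_{av}s,\qquad \pi_{av}=\frac{\Lambda_a/100}{\Lambda_a/100+\Lambda_v+\kappa}.$$

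For the gate block of $v$, with $a$ ranging over the inputs of $v$, put
$$N_v=\sum_a\Lambda_a,\qquad L_v=\sigma_v\sum_a(\eta_{a^1}-\tau_v\Lambda_a),\qquad \tilde\Lambda_v=\Lambda_v+\kappa,\qquad \tilde x_v=\frac{\eta_{v^1}+\kappa/2}{\tilde\Lambda_v}.$$
On this block, $\hat u=(y_v's_1+y_vs_2,\ 0)$, where
$$\begin{pmatrix}\tilde\Lambda_v&(2\tilde x_v-1)\tilde\Lambda_v\\(2\tilde x_v-1)\tilde\Lambda_v&\tilde\Lambda_v+N_v\end{pmatrix}\begin{pmatrix}y'_v\\y_v\end{pmatrix}=\begin{pmatrix}0\\L_v\end{pmatrix}.$$
The solution is
$$y_v=\frac{L_v}{N_v+4\tilde\Lambda_v\tilde x_v(1-\tilde x_v)},\qquad y'_v=(1-2\tilde x_v)y_v. \tag{6}$$
Since $|L_v|\le N_v$, all regression coefficients lie in $[-1,1]$ for every $\eta$.

**The gains.** By Lemma 1,
$$-\Delta_g/k=2\delta\,\mathbb E_g\big[s^\top P(\hat u-u)\big]+\delta^2\,\mathbb E_g\big[\|\hat u\|_P^2-\|u\|_P^2\big].$$
In each group, $s$, $u$ and $\hat u$ have expected squared norm $O(1)$. Replacing $P$ by $P^\circ$ in the first term therefore costs $O(\delta^2)$. Replacing its left factor $s$ by $s^\circ$ costs $O(\delta k\kappa)=O(\delta^2)$. Thus
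$$-\Delta_g/(2\delta k)=\mathbb E_g\big[s^{\circ\top}P^\circ(\hat u-u)\big]+O(\delta).$$

The blocks contribute to this expectation as follows.

- The balance block $(a,v)$ contributes $\beta\pi_{av}/2.02$ to each group of $v$, and $-\beta(1-\pi_{av})/202$ to each group of $a$.
- The gate block of $v$ contributes $(y_v'+y_v)/2=(1-\tilde x_v)y_v$ to $v^1$, and $(y_v'-y_v)/2=-\tilde x_vy_v$ to $v^0$.
- A gate block contributes nothing to its input groups. There $s^\circ$ lies along the second coordinate, $\hat u-u$ lies along the first, and $P^\circ$ is diagonal.

Summing, for $i\in\{0,1\}$,
$$-\frac{\Delta_{v^i}}{2\delta k}=(i-\tilde x_v)y_v+\frac{\beta\,b_v}{2.02}+O(\delta),\qquad b_v=\sum_{a\sim v}\Big(\pi_{av}-\frac{1-\pi_{va}}{100}\Big).$$
The degree bound gives $b_v\ge\max_{a\sim v}\pi_{av}-1/10$.

Now let $\eta$ be $(1+\delta^2)$-harmless. Since $R_g^T=O(k)$, there is an absolute constant $C$ such that
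$$(i-\tilde x_v)y_v+\frac{\beta\,b_v}{2.02}\le C\beta^2\qquad\text{for all }v\text{ and }i. \tag{7}$$

**Neighbors have comparable weight.** For one of the two values of $i$, the first term of (7) is nonnegative. So $b_v\le2.02C\beta\le1/4$, and $\pi_{av}\le1/2$ for every neighbor $a$. This means $\Lambda_v\ge\Lambda_a/100-\kappa$. In particular, $\Lambda_v\ge\Lambda_a/200$ whenever $\Lambda_a\ge200\kappa$.

Some node has weight at least $2/k$. Induction on the distance from that node gives
$$\Lambda_v\ge200\kappa/\delta\ \text{ for all }v,\qquad \Lambda_a\le200\Lambda_v\ \text{ for all }a\sim v. \tag{8}$$
Thus $x_v=\eta_{v^1}/\Lambda_v$ is well defined, and $|x_v-\tilde x_v|\le\delta$.

**The gates are satisfied.** Assign $v$ the value $0$ if $x_v\le0.001$, the value $1$ if $x_v\ge0.999$, and $\bot$ otherwise. From (7) and $b_v\ge-1/10$,
$$(i-x_v)y_v\le\beta/20+C\beta^2+\delta\le\beta. \tag{9}$$

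Let $\bar x_v=\sum_a\Lambda_ax_a/N_v$ be the weighted average over the inputs of $v$, so that $L_v=\sigma_v(\bar x_v-\tau_v)N_v$. By (8), the denominator in (6) is at most $N_v+\tilde\Lambda_v\le202N_v$. Hence $y_v$ has the sign of $\sigma_v(\bar x_v-\tau_v)$, and $|y_v|\ge|\bar x_v-\tau_v|/202$. For $\beta\le10^{-9}$, (9) implies
$$\sigma_v(\bar x_v-\tau_v)\ge0.001\ \Rightarrow\ v\text{ has value }1,\qquad \sigma_v(\bar x_v-\tau_v)\le-0.001\ \Rightarrow\ v\text{ has value }0 .$$

Consider a NOT or NOR gate with output $v$. If all inputs are $0$, then $\bar x_v\le0.001$, so the output is $1$. If some input is $1$, then (8) gives $\bar x_v\ge0.999/201>0.003$, so the output is $0$.

Consider a PURIFY gate with input $a$. If $x_a\ge1/2$, its first output is $1$. Otherwise its second output is $0$. If $a$ has value $0$ or $1$, both outputs have that value. The assignment therefore solves the circuit.

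**Every group can gain.** In each group of $v$, the first coordinate of $t-\hat t$ on the gate block of $v$ contains the term $\delta\omega'$. This term is independent of all the others. So $M_g(\eta)\ge k\delta^2/3$ for all $g$ and $\eta$.

Since $R_g^T=O(k)$, Theorem 1 provides a $(1-c\delta^2)$-harmless mixture for an absolute constant $c\in(0,1]$. Take $\varepsilon_0=c\delta^2$. ∎

## D Proofs for Section 4

**Proof of Theorem 4(a).** Put $G_g(\eta)=M_g(\eta)-R_g^T$. Since $f_\eta$ minimizes the $\eta$-weighted misfit,
$$J(\eta)\le\langle\eta,G(\eta')\rangle\qquad\text{for all }\eta,\eta',$$
with equality at $\eta'=\eta$. Hence $J$ is concave with supergradient $G$. Also $J\le0$, because $f_*\in\mathcal F_S$.

Suppose $J(\eta)\ge\max J-h^2$ for some $h\in(0,1]$, and let $\eta'=\eta+h(e_g-\eta)$. Then
$$h\langle e_g-\eta,G(\eta')\rangle=J(\eta')-\langle\eta,G(\eta')\rangle\le J(\eta')-J(\eta)\le h^2 .$$
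If $L$ is a Lipschitz constant of $G$, it follows that
$$G_g(\eta)\le J(\eta)+(1+2L)h\le(1+2L)h. \tag{10}$$

At a maximizer we may let $h\to0$, which gives $M_g\le R_g^T$. The triangle inequality then yields
$$R_g^S\le\Big(\sqrt{M_g}+\sqrt{R_g^T}\Big)^2\le4R_g^T .$$

For an instance, $L\le2^{\mathrm{poly}}$ and $R_g^T\ge\lambda_{\min}(Q)\ge2^{-\mathrm{poly}}$. By (10), $h=\varepsilon2^{-\mathrm{poly}}$ suffices for the factor $4+\varepsilon$. The ellipsoid method reaches this accuracy in polynomial time. ∎

**Proof of Theorem 4(b).** Let the inputs be $\{1,\dots,k\}$. Let $\mathcal D_g$ be the point mass at $g$, mixed with a fraction $\zeta>0$ of the uniform distribution. Take
$$\mathcal F_S=\Big\{f:\sum_if(i)=0\Big\},\qquad f_T\equiv k-2 .$$
Consider the $k$ possible targets $f^{(j)}(i)=2k\,\mathbf 1\{i=j\}-2$, all of which lie in $\mathcal F_S$.

For each target, $|f_T-f^{(j)}|\equiv k$, so $R_g^T=k^2$ for all $g$. The procedure receives the same input in all $k$ cases, and so its output $f$ has the same law. Since $f$ sums to zero, Jensen's inequality gives
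$$\frac1k\sum_j\|f-f^{(j)}\|_j^2\ \ge\ \frac{1-\zeta}{k}\sum_j\big(f(j)-(2k-2)\big)^2\ \ge\ (1-\zeta)(2k-2)^2 .$$
For some $j$, the expected excess risk on group $j$ is therefore at least $(1-\zeta)(2-2/k)^2R_j^T$. This exceeds $\alpha R_j^T$ for small $\zeta$. ∎
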